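\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence of optimal controls and smoothness of the value function for
nondegenerate linear-convex systems under convex expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
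\maketitle

\textbf{Abstract}. We study forward-backward control systems of arbitrary
dimension under a convex expectation dominated by $G$-expectation. The state
equation is affine, the cost is convex and strongly convex in the control, the
data are deterministic with Lipschitz regularity, and the control domain is
convex and compact. The diffusion coefficient may depend on the control. When it
is nondegenerate, we prove that the value function is a classical solution of
the HJB equation, although this equation is of Isaacs type, and that an optimal
control exists in $M_G^2$. Moreover, every nearly optimal control is close in
$M_G^2$ to an optimal one. For existence, nondegeneracy can be replaced by local
semiconcavity of the value function. A scalar linear quadratic example shows that
it cannot simply be dropped. The main tool is a quantitative form of the
relationship between the maximum principle and dynamic programming, which holds
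for all admissible controls.

\section{Introduction}

When the volatility of the noise is unknown, one probability measure no longer
describes the model. Peng's $G$-expectation $\hE$ (see \cite{Peng}) was designed
for this situation. Denis, Hu and Peng \cite{DHP} showed that it is the upper
expectation of a weakly compact, nondominated family $\cP$ of martingale
measures. A convex $\tilde G$-expectation $\tE$ dominated by $\hE$ has a similar
representation with a penalty on $P\in\cP$ (see \cite{LH1}). We consider the
control system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dX_t^u=b(t,X_t^u,u_t)dt+h_{ij}(t,X_t^u,u_t)d\langle B^i,B^j\rangle_t
+\sigma(t,X_t^u,u_t)dB_t,\quad X_0^u=x_0\in\R^n,\\[1mm]
Y_t^u=\tE_t\Big[\Phi(X_T^u)+\int_t^Tf(s,X_s^u,Y_s^u,u_s)ds
+\int_t^Tg_{ij}(s,X_s^u,Y_s^u,u_s)d\langle B^i,B^j\rangle_s\Big],
\end{array}
\right.
\end{equation}
where $B$ is a $d$-dimensional $G$-Brownian motion and repeated indices are
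summed. The control domain $U\subset\R^m$ is nonempty, convex and compact. The
problem is to minimize $J(u):=Y_0^u$ over $\cU:=M_G^2(0,T;U)$.

Hu and Ji obtained the maximum principle (MP) \cite{HJ1} and the dynamic
programming principle (DPP) \cite{HJ2} under $G$-expectation. The counterparts
under $\tilde G$-expectation are in \cite{LH1,HJL}, and coupled systems are
treated in \cite{LH3}. The classical relationship between MP and DPP (see
\cite{YZ}) was carried over to $G$-expectation by Li \cite{Li}, and to convex
expectation by Li and Hu \cite{LH2}, whose paper is our starting point. They
identify the adjoint processes with derivatives of the value function $V$ when
$V$ is three times differentiable in $x$ and $\tilde G$ is $C^1$. For nonsmooth
$V$ they obtain inclusions for first-order jets, and they point out that the
super-jet may be empty.

These results leave two questions open. Does an optimal control exist? Is $V$
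smooth? As far as we know, there is no general answer even for linear-convex
systems, the basic class in which the MP is both necessary and sufficient.
Linear quadratic problems are studied through the MP in \cite{HJ1,LH1}, and
\cite{HJL} gives a verification theorem for a given candidate. Other existence
results concern different classes of controls: relaxed controls with an
uncontrolled diffusion coefficient \cite{RC}, or measurable strategies in robust
utility maximization \cite{MPZ,BKN}.

We answer both questions for linear-convex systems. By this we mean that the
state equation is affine in the state and the control, and that the cost is
convex and strongly convex in the control; the precise assumptions are (A1)-(A3)
below. The function $\tilde G$ need not be differentiable, so $G$-expectation is
included.

\begin{itemize}
\item If $\sigma$ has rank $n$ everywhere, then $V$ is locally semiconcave in $x$
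and belongs to $C^{1,2}([0,T)\times\R^n)$ (Theorem \ref{th-reg}).
\item If $V$ is locally semiconcave in $x$, in particular if $\sigma$ has rank
$n$, then an optimal control exists in $\cU$. The $M_G^2$-distance from $u$ to
the set of optimal controls tends to zero as $J(u)\to\inf J$ (Theorem
\ref{th-ex}).
\item If $\sigma$ has rank $n$, the classical relations between MP and DPP hold
with no hypothesis on $V$ (Corollary \ref{cor}).
\item There is a scalar linear quadratic problem with $\sigma=0$, of the form
studied in \cite{LH2}, which has no optimal control (Example \ref{exa}).
\end{itemize}

The rank condition holds, for instance, if $n$ components of $B$ enter as
nondegenerate additive noise. The other components may then multiply the state
and the control.

The difficulty in the first result is that the HJB operator is a minimum of
maxima. In general it is neither convex nor concave in the Hessian, and uniformly
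elliptic equations of this type can have nonclassical solutions \cite{NV}; see
\cite{Go} for some classes of parabolic Isaacs equations with classical
solutions. We show that the Legendre transform $W$ of a quadratic perturbation of
$V$ solves an equation of Bellman type, to which the Evans--Krylov theorem
applies.

Existence is harder, and it does not follow directly from smoothness. The optimal
feedback depends on $\partial_{xx}^2V$, so it is not known to be Lipschitz, and
it enters the diffusion coefficient. Hence the theory of $G$-SDEs does not solve
the closed-loop equation. The direct method also fails, because $\cU$ need not be
weakly compact. Finally, strong convexity controls a minimizing sequence only
under the nearly worst probabilities, while the norm of $M_G^2$ involves every
$Q\in\cP$.

Our argument uses the relationship between MP and DPP for controls which are not
optimal. Let $P$ be a worst probability for $u$, and let $\Delta_t\geq0$ measure
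the failure of the MP at time $t$ (see (\ref{defect})). We prove that
\begin{equation}\label{intro-key}
J(u)-V(0,x_0)\leq C\,E_P\Big[\int_0^T\Lambda_t^{-\kappa_t}\Delta_t\,dt\Big],
\qquad \Lambda_t=1+\frac{dQ}{dP}\Big|_{\mathcal{F}_{t+}},
\end{equation}
for every $Q\in\cP$, with exponents $\kappa_t>0$ independent of $Q$. So $u$ can be
improved while it is changed very little on those paths which are much more likely
under $Q$ than under $P$. The minimax theorem turns this into an improvement which
is small under all $Q$ at once, and iteration gives a Cauchy sequence in $M_G^2$.
The obstacle to (\ref{intro-key}) is the covariation of $\Lambda$ with the
orthogonal martingale in the adjoint equation. Semiconcavity of $V$ is what allows
us to absorb this term.

Several tools come from elsewhere. Convex duality in stochastic control goes back
to Bismut \cite{Bi}. Convexity of an operator in the inverse Hessian is the
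structure condition of Alvarez, Lasry and Lions \cite{ALL}. The use of a Legendre
transform, after adding a quadratic function, to reach the Evans--Krylov theorem
is known for Hessian equations (see \cite{CY}). The quantity $\Delta_t$ is the gap
function of Fukushima \cite{Fu}, and deriving error bounds from Ekeland's
principle is a standard method (see \cite{AC}). The new ingredients are the
weighted inequality (\ref{intro-key}) and its use in $M_G^2$.

The plan of the paper is the following. Section 2 contains the assumptions and
the facts that we need about convex expectation, MP and DPP. In Section 3 we prove
smoothness, then existence, and end with the relationship between MP and DPP and
the example. Two auxiliary propositions are proved in the appendix.

\section{Preliminaries}

Fix $T>0$. Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$, with
natural filtration $(\mathcal{F}_t)$, and let $\mathbb{S}_d$ be the space of
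symmetric $d\times d$ matrices. Let $\Gamma\subset\mathbb{S}_d$ be a nonempty
convex compact set of positive definite matrices, and put
$G(A)=\frac12\max_{\gamma\in\Gamma}\tr(\gamma A)$. Let
$\tilde G:\mathbb{S}_d\to\R$ be convex, with $\tilde G(0)=0$ and
$\tilde G(A)-\tilde G(A')\leq G(A-A')$. Then
\[
\tilde G(A)=\max_{\gamma\in\Gamma}\Big(\frac12\tr(\gamma A)-\ell(\gamma)\Big),
\quad\text{where }
\ell(\gamma):=\sup_{A\in\mathbb{S}_d}\Big(\frac12\tr(\gamma A)-\tilde G(A)\Big)\in[0,\infty].
\]
In particular $\ell(\gamma^0)=0$ for some $\gamma^0\in\Gamma$.

We denote by $\hE_t$ and $\tE_t$ the conditional expectations generated by $G$ and
$\tilde G$ (see \cite{Peng}). They satisfy
$\tE_t[\xi]-\tE_t[\xi']\leq\hE_t[\xi-\xi']$. The space $Lip(\Omega_t)$ consists of
the bounded Lipschitz functions of finitely many $B_s$, $s\leq t$, and
$L_G^1(\Omega_t)$ is its completion under $\hE[|\cdot|]$. The space $M_G^2(0,T)$ is
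the completion of the simple processes $\sum_i\xi_iI_{[t_i,t_{i+1})}$,
$\xi_i\in Lip(\Omega_{t_i})$, under the norm
$\|\eta\|=(\hE[\int_0^T|\eta_t|^2dt])^{1/2}$. The next result is taken from
\cite{DHP} and \cite[Section 3]{LH1}.

\begin{theorem}\label{th-rep}
There is a convex and weakly compact set $\cP$ of probability measures such that,
for each $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is continuous on
$\cP$ and
\[
\hE[\xi]=\max_{P\in\cP}E_P[\xi],\qquad
\tE[\xi]=\max_{P\in\cP}\big(E_P[\xi]-\alpha(P)\big).
\]
Here $\alpha(P)=\sup_{\xi\in L_G^1(\Omega_T)}(E_P[\xi]-\tE[\xi])$ is convex and lower
semicontinuous.
\end{theorem}

Under a fixed $P\in\cP$ we use the completed right-continuous filtration. Then $B$
is a martingale and $d\langle B\rangle_t=\gamma_tdt$ with $\gamma_t\in\Gamma$. Every
progressively measurable $U$-valued process is a limit in $L^2(P\times dt)$ of
elements of $\cU$: approximate it by simple processes and project onto $U$. The
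following proposition is a variant of the decompositions in \cite{STZ1,STZ2}. Its
proof is in the appendix.

\begin{proposition}\label{pr-mart}
We have $\alpha(P)=E_P[\int_0^T\ell(\gamma_t)dt]$. If $\alpha(P)<\infty$ and
$\xi\in L_G^1(\Omega_T)$, then $S_t=\tE_t[\xi]-\int_0^t\ell(\gamma_s)ds$ has a
continuous modification which is a $P$-supermartingale. If in addition
$\tE[\xi]=E_P[\xi]-\alpha(P)$, then $S$ is a $P$-martingale of the form
$\tE[\xi]+\int_0^{\cdot}Z_tdB_t$.
\end{proposition}

The coefficients in (\ref{sys}) are deterministic, with $h_{ij}=h_{ji}$ and
$g_{ij}=g_{ji}$. For $\gamma\in\Gamma$ and $a,c\in\R^{n\times d}$, write
\[
b^\gamma=b+h_{ij}\gamma_{ij},\quad f^\gamma=f+g_{ij}\gamma_{ij},\quad
\langle a,c\rangle_\gamma=\tr(a\gamma c^T),\quad
|a|_\gamma^2=\langle a,a\rangle_\gamma .
\]
We use the following assumptions.

\begin{description}
\item[(A1)] $b$, $h_{ij}$ and $\sigma$ are affine in $(x,v)$, with coefficients
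which are Lipschitz in $t$.

\item[(A2)] The first derivatives of $\Phi$, $f$, $g_{ij}$ in $(x,y,v)$ exist, are
continuous, and are Lipschitz in $(x,y,v)$ uniformly in $t$. There is an $L>0$
such that, for $\varphi=f,g_{ij}$,
\[
|\varphi_y|\leq L,\quad|\varphi_x|+|\varphi_v|\leq L(1+|x|),\quad
|\varphi(t,x,y,v)-\varphi(s,x,y,v)|\leq L(1+|x|^2+|y|)|t-s|.
\]

\item[(A3)] $\Phi$ is convex, and there is a $\mu>0$ such that
$f^\gamma(t,x,y,v)-\mu|v|^2$ is convex in $(x,y,v)$ for all $t\in[0,T]$ and
$\gamma\in\Gamma$.

\item[(A4)] $\sigma(t,x,v)$ has rank $n$ for all $(t,x,v)\in[0,T]\times\R^n\times U$.
\end{description}

Assumptions (A1)-(A3) are always in force, while (A4) is used only where it is
stated. The letter $C$ denotes a constant which does not depend on controls or on
elements of $\cP$. A constant $C_R$ may also depend on $R$.

Put $\bar X_t^u=\sup_{s\leq t}|X_s^u|$. Each moment of $\bar X_T^u$ is bounded
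uniformly in $u$ and $P$. For every stopping time $\tau\leq T$,
\begin{equation}\label{est-X}
E_P\Big[\sup_{t\leq\tau}|X_t^u-X_t^{u'}|^2\Big]
\leq CE_P\Big[\int_0^\tau|u_t-u_t'|^2dt\Big].
\end{equation}
If $Y$ and $Y'$ solve two backward equations of the type in (\ref{sys}), then
domination and Gronwall's inequality give (see \cite[Lemma 4.2]{LH1})
\begin{equation}\label{est-Y}
|Y_t-Y_t'|\leq C\hE_t\Big[|Y_T-Y_T'|+\int_t^T\delta_sds\Big],
\end{equation}
where $\delta_s$ is the sum of the absolute differences of their generators at
$y=Y_s'$. In particular $|Y_t^u|\leq C(1+|X_t^u|^2)$, and $J$ is Lipschitz on $\cU$.

Let $V(t,x)$ be the infimum of the cost for the system started from $x$ on
$[0,T-t]$, with coefficients shifted in time by $t$. By
\cite[Theorem 4.3]{HJL}, this is the value function of \cite{HJL,LH2}. Set
\[
F(t,x,y,p,M,v,\gamma)=\frac12\langle M\sigma(t,x,v),\sigma(t,x,v)\rangle_\gamma
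+p\cdot b^\gamma(t,x,v)+f^\gamma(t,x,y,v)-\ell(\gamma).
\]

\begin{theorem}[\cite{HJL}]\label{th-dpp}
$V$ is continuous, and $Y_t^u\geq V(t,X_t^u)$ quasi-surely for each $u\in\cU$ and
$t\in[0,T]$. Moreover, $V$ is a viscosity solution of
\begin{equation}\label{hjb}
\partial_tV+\min_{v\in U}\max_{\gamma\in\Gamma}
F(t,x,V,\partial_xV,\partial_{xx}^2V,v,\gamma)=0,\qquad V(T,\cdot)=\Phi .
\end{equation}
\end{theorem}

It is enough to know this theorem for Lipschitz costs. Indeed, if $x$ is replaced
in $\Phi,f,g_{ij}$ by its projection onto the ball of radius $R$, then by
(\ref{est-Y}) $Y_t^u$ changes by at most $C(1+|X_t^u|^3)/R$, and all the assertions
pass to the limit.

For $u\in\cU$, set
$\xi^u=\Phi(X_T^u)+\int_0^Tf^{\gamma_t}(t,X_t^u,Y_t^u,u_t)dt$ and
\[
\cP^*(u)=\{P\in\cP:E_P[\xi^u]-\alpha(P)=J(u)\}.
\]
This set is nonempty, convex and weakly compact. By Proposition \ref{pr-mart},
\begin{equation}\label{superm}
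Y_t^u+\int_0^t\big(f^{\gamma_s}(s,X_s^u,Y_s^u,u_s)-\ell(\gamma_s)\big)ds
\end{equation}
is a continuous $P$-supermartingale if $\alpha(P)<\infty$. If $P\in\cP^*(u)$, it is
a martingale of the form $J(u)+\int_0^tZ_sdB_s$.

Define the Hamiltonian by
\[
H(t,x,y,v,p,q,\gamma)=p\cdot b^\gamma(t,x,v)+\langle\sigma(t,x,v),q\rangle_\gamma
+f^\gamma(t,x,y,v).
\]
For $u\in\cU$ and $P\in\cP$, the adjoint equation is
\begin{equation}\label{adj}
dp_t=-\big(H_x(t)+f_y(t)p_t\big)dt+q_tdB_t+dN_t,\qquad p_T=\Phi_x(X_T^u).
\end{equation}
Here $H(t)=H(t,X_t^u,Y_t^u,u_t,p_t,q_t,\gamma_t)$,
$f_y(t)=f_y^{\gamma_t}(t,X_t^u,Y_t^u,u_t)$, $b(t)=b^{\gamma_t}(t,X_t^u,u_t)$, and
so on. The process $N$ is a c\`adl\`ag martingale with $N_0=0$ and $[N,B]=0$.
Equation (\ref{adj}) has a unique square integrable solution under $P$ (see
\cite{EH,BPTZ}), and the standard conditional estimate gives
$|p_t|\leq C(1+|X_t^u|)$. The MP of \cite{LH1} says that, if $u$ is optimal, then
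for some $P\in\cP^*(u)$,
\begin{equation}\label{mp}
H_v(t)\cdot(v-u_t)\geq0\quad\text{for all }v\in U,\text{ a.e., }P\text{-a.s.}
\end{equation}

For $u,u'\in\cU$, put $\hat X=X^{u'}-X^u$, $\mathcal{E}_t=\exp(\int_0^tf_y(s)ds)$ and
\[
\zeta^{u,u'}=\mathcal{E}_T\Phi_x(X_T^u)\cdot\hat X_T
+\int_0^T\mathcal{E}_t\big(f_x(t)\cdot\hat X_t+f_v(t)\cdot(u_t'-u_t)\big)dt
\in L_G^1(\Omega_T).
\]
This variable is affine in $u'$. It\^o's formula for
$\mathcal{E}_tp_t\cdot\hat X_t$ gives
\begin{equation}\label{duality}
E_P[\zeta^{u,u'}]=E_P\Big[\int_0^T\mathcal{E}_tH_v(t)\cdot(u_t'-u_t)dt\Big].
\end{equation}
The next inequality is part of \cite[Theorem 4.4]{LH1}, where it is stated for an
optimal $u$. We need it for every $u$, so we include a proof in the appendix.

\begin{proposition}\label{pr-der}
For all $u,u'\in\cU$,
\[
\limsup_{s\downarrow0}\frac{J(u+s(u'-u))-J(u)}{s}
\leq\max_{P\in\cP^*(u)}E_P[\zeta^{u,u'}].
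\]
\end{proposition}

We also use two classical results.
\begin{itemize}
\item \emph{Ekeland's principle} \cite{Ek}. Let $J$ be continuous and bounded below
on a complete metric space with metric $\mathrm{d}$. For each $u$ and $\eta>0$ there
is a $\bar u$ such that $J(\bar u)+\eta\,\mathrm{d}(\bar u,u)\leq J(u)$, and
$J(u')+\eta\,\mathrm{d}(u',\bar u)\geq J(\bar u)$ for all $u'$.
\item \emph{The minimax theorem} \cite{Si}. Let $\Xi(a,c)$ be convex and continuous
in $a$ on a convex set, and affine and continuous in $c$ on a compact convex set.
Then $\inf_a\max_c\Xi=\max_c\inf_a\Xi$.
\end{itemize}

\section{Main results}

We begin with elementary properties of the value function.

\begin{proposition}\label{pr-V}
Assume (A1)-(A3). Then $V(t,\cdot)$ is convex, $|V(t,x)|\leq C(1+|x|^2)$ and
\[
|V(t,x)-V(s,x)|\leq C(1+|x|^2)|t-s|.
\]
\end{proposition}

\begin{proof}
The growth bound follows from (\ref{est-Y}). For convexity we may take $t=0$. Let
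$(X^i,Y^i)$, $i=1,2$, correspond to initial states $x_i$ and controls $u^i$. Let
$(X,Y)$ correspond to $(x_1+x_2)/2$ and $u=(u^1+u^2)/2$. Then $X=(X^1+X^2)/2$. Put
$\hat Y=Y-(Y^1+Y^2)/2$ and take $P\in\cP^*(u)$. By (A3), $\hat Y_T\leq0$ and
\[
f^{\gamma_t}(t,X_t,Y_t,u_t)-\frac12\sum_{i=1}^2f^{\gamma_t}(t,X_t^i,Y_t^i,u_t^i)
\leq f^{\gamma_t}(t,X_t,Y_t,u_t)-f^{\gamma_t}(t,X_t,Y_t-\hat Y_t,u_t)=a_t\hat Y_t
\]
with a bounded process $a$. By (\ref{superm}), $\hat Y_t+\int_0^ta_s\hat Y_sds$ is a
$P$-submartingale. Hence so is $\hat Y_t\exp(\int_0^ta_sds)$, and $\hat Y_0\leq0$.
Thus the continuous function $V(0,\cdot)$ is midpoint convex, hence convex.

Now let $t<s$ and $T'=T-s$. Let $(X,Y)$ and $(X',Y')$ solve the systems shifted by
$t$ and by $s$, with the same $x$ and the same control. By (A1),
$\hE[\sup_{r\leq T'}|X_r-X_r'|^2]\leq C(1+|x|^2)|t-s|^2$. Expand $\Phi(X_{T-t})$ to
first order at $X_{T'}$. The remainder is at most $C|X_{T-t}-X_{T'}|^2$, and a
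$dB$-integral over $[T',T-t]$ does not change $\tE_{T'}$. Therefore
\[
|Y_{T'}-\Phi(X_{T'})|\leq C(1+|X_{T'}|^2)|t-s|.
\]
By (A2) and (\ref{est-Y}) on $[0,T']$, we get $|Y_0-Y_0'|\leq C(1+|x|^2)|t-s|$,
uniformly in the control.
\end{proof}

Local semiconcavity of $V$ will mean the following property.

\begin{description}
\item[(S)] For each $R>0$ there is a $C_R$ such that $V(t,x)-C_R|x|^2$ is concave
on $\{|x|\leq R\}$ for all $t\in[0,T]$.
\end{description}

We now introduce the dual function. Write
$\delta b=b^\gamma(t,z,v')-b^\gamma(t,x,v)$, and define $\delta\sigma$ in the same
way. By (A1) there is an $L_1>0$ such that
$(z-x)\cdot\delta b+\frac12|\delta\sigma|_\gamma^2\leq L_1(|z-x|^2+|v'-v|^2)$ for all
values of the arguments. Put $k=k(t)=\frac{\mu}{2L_1}e^{-2L_1t}$. Then
\begin{equation}\label{k}
\frac{k'}{2}|z-x|^2+k(z-x)\cdot\delta b+\frac k2|\delta\sigma|_\gamma^2
\leq\frac\mu2|v'-v|^2.
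\end{equation}
Define
\[
W(t,r)=\max_{z\in\R^n}\Big(r\cdot z-V(t,z)-\frac{k(t)}2|z|^2\Big),
\qquad(t,r)\in[0,T]\times\R^n.
\]
By Proposition \ref{pr-V}, the maximizer is unique and equals $\partial_rW(t,r)$. It
is bounded by $C(1+|r|)$ and is Lipschitz in $r$ with constant $1/k(T)$. Also $W$ is
locally Lipschitz in $t$, so by interpolation $\partial_rW$ is locally
$\frac12$-H\"older in $t$.

Suppose that (S) holds. Then $\partial_tV$ and $\partial_{xx}^2V$ are locally bounded.
A function with this property has a second-order parabolic Taylor expansion at almost
every point (see \cite{CKS}), so (\ref{hjb}) holds almost everywhere. For each $t$, the
map $z\mapsto r=\partial_xV(t,z)+kz$ is locally bi-Lipschitz, with inverse
$\partial_rW(t,\cdot)$. In particular it preserves null sets. Thus, for a.e.\ $(t,r)$,
equation (\ref{hjb}) holds at $(t,z)$ with $z=\partial_rW(t,r)$, and
\begin{equation}\label{legendre}
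\partial_xV(t,z)=r-kz,\qquad
\partial_{xx}^2V(t,z)=(\partial_{rr}^2W)^{-1}-kI,\qquad
\partial_tV(t,z)=-\partial_tW-\frac{k'}2|z|^2.
\end{equation}
It follows that $W(t,\cdot)$ is strongly convex on each ball, uniformly in $t$.

Our first main result is the smoothness of $V$.

\begin{theorem}\label{th-reg}
Assume (A1)-(A4). Then (S) holds, $V\in C^{1,2}([0,T)\times\R^n)$, and $\partial_tV$
and $\partial_{xx}^2V$ are locally H\"older continuous on $[0,T)\times\R^n$.
\end{theorem}

\begin{proof}
We extend the coefficients to $t\in[-1,0]$ by their values at $t=0$, so that $0$ is an
interior time. For $\lambda\in(0,1]$, let $\mathcal{M}_\lambda^+(M)$ and
$\mathcal{M}_\lambda^-(M)$ be the maximum and the minimum of $\tr(aM)$ over
$\lambda I\leq a\leq\lambda^{-1}I$.

Step 1: Proof of (S).

Fix $R>0$ and $t_0\in[0,T)$. Let $\phi\in C^2$, and suppose that $V(t_0,\cdot)-\phi$
has a strict local minimum at a point $\bar x$ with $|\bar x|<R+1$. Then
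$V(t,x)-\phi(x)+j(t-t_0)^2$ has local minima $(t_j,x_j)\to(t_0,\bar x)$ as
$j\to\infty$. Since $V$ is locally Lipschitz in $(t,x)$, both $j|t_j-t_0|$ and
$|\partial_x\phi(x_j)|$ are bounded by $C_R$. We use the supersolution property in
(\ref{hjb}), choose $\gamma=\gamma^0$, and let $j\to\infty$. By (A4) and compactness,
there is a $\lambda>0$, depending on $R$ but not on $t_0$, such that
\[
\mathcal{M}_\lambda^-\big(\partial_{xx}^2V(t_0,\cdot)\big)\leq C_R
\quad\text{on }\{|x|<R+1\}
\]
in the viscosity sense.

By \cite[Lemma 3.3]{CC}, a convex function $w\geq0$ on the unit ball, with $w(0)=0$
and $\mathcal{M}_\lambda^-(\partial_{xx}^2w)\leq K$ in the viscosity sense, satisfies
$w(x)\leq CK|x|^2$ for $|x|\leq\nu$. Here $C$ and $\nu>0$ depend only on $n$ and
$\lambda$. We apply this at each point of $\{|x|\leq R\}$ to $V(t_0,\cdot)$ minus a
supporting affine function. This gives (S) for $t<T$, and for $t=T$ by continuity.

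Step 2: $W$ solves an equation of Bellman type.

Fix a bounded cylinder in the $(t,r)$-space. On it, $\partial_{rr}^2W$ lies a.e.\ in
$\mathcal{K}=\{A\in\mathbb{S}_n:cI\leq A\leq c^{-1}I\}$ for some $c>0$. With
$z=\partial_rW(t,r)$, define for $A\in\mathcal{K}$
\[
\mathcal{N}(t,r,A)=\min_{v\in U}\max_{\gamma\in\Gamma}
F(t,z,V(t,z),r-kz,A^{-1}-kI,v,\gamma)-\frac{k'}2|z|^2.
\]
By (\ref{legendre}), $\partial_tW=\mathcal{N}(t,r,\partial_{rr}^2W)$ a.e. The function
$\mathcal{N}$ is H\"older continuous in $(t,r)$, uniformly in $A\in\mathcal{K}$.

We claim that $\mathcal{N}$ is convex in $A$. Since $\sigma$ is affine in $v$, the
function
\[
\frac12\langle A^{-1}\sigma,\sigma\rangle_\gamma
=\max_{a\in\R^{n\times d}}\Big(\langle\sigma,a\rangle_\gamma
-\frac12\langle Aa,a\rangle_\gamma\Big)
\]
is jointly convex in $(A,v)$. By (A3) and (\ref{k}) with $z=x$, the function
$f^\gamma-\frac k2|\sigma|_\gamma^2$ is convex in $v$. So the maximum over $\gamma$ in
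the definition of $\mathcal{N}$ is jointly convex in $(A,v)$. Minimizing over the
convex set $U$ proves the claim.

Step 3: Regularity.

The derivative of $\frac12\langle A^{-1}\sigma,\sigma\rangle_\gamma$ with respect to
$A$ is $-\frac12A^{-1}\sigma\gamma\sigma^TA^{-1}$. By (A4), there is therefore a
$\lambda>0$ such that
\begin{equation}\label{ell}
\mathcal{N}(t,r,A)-\mathcal{N}(t,r,A')\leq\mathcal{M}_\lambda^+(A'-A)
\end{equation}
for $A,A'\in\mathcal{K}$. Hence the formula
$\min_{A'\in\mathcal{K}}(\mathcal{N}(t,r,A')+\mathcal{M}_\lambda^+(A'-A))$ extends
$\mathcal{N}$ to all $A\in\mathbb{S}_n$. The extension is convex in $A$, satisfies
(\ref{ell}) everywhere, and is H\"older in $(t,r)$ uniformly in $A$.

After reversing time, $W$ thus solves a.e.\ a uniformly parabolic equation which is
concave in the Hessian and H\"older in $(t,r)$. As $\partial_tW$ and
$\partial_{rr}^2W$ are bounded, $W$ is a viscosity solution (see \cite{CKS}). By the
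Evans--Krylov theorem in the form of Wang \cite{Wa}, viscosity solutions of such
equations are $C^{1,2}$ in the interior, with H\"older continuous derivatives. The
assertion for $V$ now follows from (\ref{legendre}).
\end{proof}

We turn to existence, for which two propositions are needed. Given $u\in\cU$ and
$P\in\cP$, set
\begin{equation}\label{defect}
\Delta_t=\max_{v\in U}\Big(H_v(t)\cdot(u_t-v)-\frac\mu2|v-u_t|^2\Big).
\end{equation}
This process is nonnegative and integrable, and it vanishes if (\ref{mp}) holds. By
strong concavity, the maximizer $\tilde u_t$ is unique and
\begin{equation}\label{defect2}
\frac\mu2|\tilde u_t-u_t|^2\leq\Delta_t\leq H_v(t)\cdot(u_t-\tilde u_t).
\end{equation}
Let $L_2$ be a bound for $|f_y^\gamma|$, $\gamma\in\Gamma$, and put $C_0=2e^{2L_2T}$.

\begin{proposition}\label{pr-key}
Assume (A1)-(A3) and (S). There is a continuous nonincreasing function
$\kappa:[0,\infty)\to(0,\frac12]$ with the following property. Let $u\in\cU$ and
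$P\in\cP^*(u)$. Let $\Lambda\geq1$ be a c\`adl\`ag $P$-supermartingale with
$E_P[\Lambda_0]\leq2$ and $[\Lambda,B]=0$. Then
\begin{equation}\label{key}
J(u)-V(0,x_0)\leq C_0E_P\Big[\int_0^T\Lambda_t^{-\kappa(\bar X_t^u)}\Delta_t\,dt\Big].
\end{equation}
If the constant in (S) does not depend on $R$, then $\kappa$ can be taken constant.
\end{proposition}

\begin{proof}
We work under $P$ and omit the superscript $u$. There are four steps.

Step 1: A process which compares MP with DPP.

Put $r_t=p_t+k(t)X_t$. Then $|r_t|\leq C_1(1+|X_t|)$, where $C_1$ does not depend on
$u$ or $P$. Define
\[
\Psi_t(r)=Y_t+\frac k2|X_t|^2-r\cdot X_t+W(t,r),\qquad
\psi_t=\Psi_t(r_t),\qquad z_t=\partial_rW(t,r_t).
\]
Strong convexity of $V(t,\cdot)+\frac k2|\cdot|^2$ gives, for all $r$,
\begin{equation}\label{psi-low}
\Psi_t(r)\geq\big(Y_t-V(t,X_t)\big)+\frac k2|\partial_rW(t,r)-X_t|^2.
\end{equation}
Both terms on the right are nonnegative, by Theorem \ref{th-dpp}. From the definition
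of $W$,
\begin{equation}\label{psi}
\psi_t=Y_t+p_t\cdot(z_t-X_t)-V(t,z_t)-\frac k2|z_t-X_t|^2.
\end{equation}
We have $\psi_t\leq C(1+|X_t|^2)$. Since $p_T=\Phi_x(X_T)$, we also have $z_T=X_T$ and
$\psi_T=0$.

By (S), there is a continuous nondecreasing function $K$ such that
$\partial_{rr}^2W\geq K(R)^{-1}I$ a.e.\ on $[0,T]\times\{|r|\leq C_1(1+R)+1\}$. It can
be taken constant if the constant in (S) does not depend on $R$. We set
\[
\kappa(R)=\min\Big(\frac12,\frac{k(T)}{4K(R)}\Big),\qquad\kappa_t=\kappa(\bar X_t).
\]

Step 2: A differential inequality for $W$.

For $\tilde q\in\R^{n\times d}$ and $\gamma\in\Gamma$ with $\ell(\gamma)<\infty$, and
with $z=\partial_rW(t,r)$, put
\begin{align*}
\mathcal{L}W&=\partial_tW+\frac12\langle\partial_{rr}^2W\tilde q,\tilde q\rangle_\gamma
+\ell(\gamma),\\
\tilde H(v)&=H(t,z,V(t,z),v,r-kz,\tilde q,\gamma)-\frac{k'}2|z|^2
-\frac k2|\sigma(t,z,v)|_\gamma^2.
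\end{align*}
Write $\bar F(t,z,v,\gamma)$ for $F$ evaluated at $V$ and its derivatives at $(t,z)$.
Let $\hat v=\hat v(t,z)$ be the minimizer in (\ref{hjb}). It is unique by (A3) and the
convexity of $V$. Put $A=\partial_{rr}^2W(t,r)$. Using (\ref{hjb}) and (\ref{legendre})
and completing the square, we find for a.e.\ $(t,r)$ and all $(\tilde q,\gamma)$ that
\begin{equation}\label{identity}
\mathcal{L}W=\tilde H(\hat v)
+\Big(\max_{\gamma'\in\Gamma}\bar F(t,z,\hat v,\gamma')-\bar F(t,z,\hat v,\gamma)\Big)
+\frac12\big|A^{1/2}\tilde q-A^{-1/2}\sigma(t,z,\hat v)\big|_\gamma^2.
\end{equation}
In particular $\mathcal{L}W\geq\min_v\tilde H(v)$ a.e.

Since (A4) is not assumed, we smooth $W$. Let $\chi$ be a smooth probability density
with compact support in $(0,T)\times\{|\rho|<1\}$. For $\eta>0$ and $\delta\in(0,1)$, set
\[
W^\delta(t,r)=\eta+\int W\big((1-\delta)t+\delta s,r+\delta\rho\big)\chi(s,\rho)\,ds\,d\rho .
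\]
The expression $\mathcal{L}W$ is affine in $W$, the derivative $\partial_tW$ is locally
bounded, and $\tilde H$ is continuous in $(t,r)$ and affine in $\tilde q$. Therefore
\begin{equation}\label{moll}
\mathcal{L}W^\delta\geq\min_{v\in U}\tilde H(v)-o(1)(1+|\tilde q|)
\end{equation}
as $\delta\to0$, uniformly for $t\in[0,T]$ and bounded $r$.

Define $\Psi^\delta$ and $\psi^\delta$ with $W^\delta$ in place of $W$. Fix $\eta$ and
$j>|x_0|$, and let $\tau=T\wedge\inf\{t:|X_t|\geq j\}$. By (\ref{psi-low}), for small
$\delta$, $t\leq\tau$ and $|r|\leq C_1(1+j)$,
\begin{equation}\label{psi-delta}
\Psi_t^\delta(r)\geq\Psi_t(r)\quad\text{and}\quad
\Psi_t^\delta(r)\geq\frac{k(T)}4|\partial_rW^\delta(t,r)-X_t|^2.
\end{equation}

Step 3: The drift of $\psi^\delta$.

Put $\pi_t=-H_x(t)-f_y(t)p_t$ and $\tilde q_t=q_t+k\sigma(t)$. By (\ref{superm}) and
(\ref{adj}),
\[
dY_t=(\ell(\gamma_t)-f(t))dt+Z_tdB_t,\qquad
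dr_t=(\pi_t+k'X_t+kb(t))dt+\tilde q_tdB_t+dN_t.
\]
From now on, $\mathcal{L}W^\delta$ and $\tilde H$ are evaluated at
$(t,r_t,\tilde q_t,\gamma_t)$. In It\^o's formula for $\psi^\delta$, the finite variation
terms which do not involve $N$ add up to $a_t^\delta dt$, where
$a_t^\delta=\mathcal{L}W^\delta+\Theta_t(\partial_rW^\delta(t,r_t))$ and
\[
\Theta_t(z)=(z-X_t)\cdot(\pi_t+kb(t))+k'X_t\cdot z-\frac{k'}2|X_t|^2
-\frac k2|\sigma(t)|_{\gamma_t}^2-H(t).
\]
For $v\in U$, let $\delta b=b^{\gamma_t}(t,z_t,v)-b(t)$ and
$\delta\sigma=\sigma(t,z_t,v)-\sigma(t)$. Collecting terms gives
\begin{align*}
\tilde H(v)+\Theta_t(z_t)={}&H(t,z_t,V(t,z_t),v,p_t,q_t,\gamma_t)-H(t)+\pi_t\cdot(z_t-X_t)\\
&-\frac{k'}2|z_t-X_t|^2-k(z_t-X_t)\cdot\delta b-\frac k2|\delta\sigma|_{\gamma_t}^2.
\end{align*}
By (\ref{k}), the second line is at least $-\frac\mu2|v-u_t|^2$. By (A1) and (A3), the
first line is at least
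\[
f_y(t)\big(V(t,z_t)-Y_t-p_t\cdot(z_t-X_t)\big)+H_v(t)\cdot(v-u_t)+\mu|v-u_t|^2.
\]
By (\ref{psi}) and (\ref{psi-low}), the factor of $f_y(t)$ lies in $[-2\psi_t,0]$. Hence
\begin{equation}\label{drift}
\tilde H(v)+\Theta_t(z_t)\geq H_v(t)\cdot(v-u_t)+\frac\mu2|v-u_t|^2-2L_2\psi_t
\geq-\Delta_t-2L_2\psi_t .
\end{equation}
Together with (\ref{moll}) and (\ref{psi-delta}), this yields
\begin{equation}\label{drift2}
a_t^\delta+2L_2\psi_t^\delta\geq-\Delta_t-o(1)(1+|q_t|),\qquad t\leq\tau .
\end{equation}

Step 4: Inserting the weight.

Fix $t\leq\tau$, and write $K=K(\bar X_t)$ and $\kappa=\kappa_t$. We claim that
$(\lambda,r)\mapsto\lambda^{-\kappa}\Psi_t^\delta(r)$ is convex on
$\{\lambda\geq1,\ |r|\leq C_1(1+\bar X_t)\}$. Put $e=\partial_rW^\delta(t,r)-X_t$. By
(\ref{psi-delta}), $\Psi_t^\delta(r)\geq\kappa K|e|^2$. So the second derivative in the
direction $(\lambda s,\rho)\in\R\times\R^n$, multiplied by $\lambda^\kappa$, equals
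\[
\kappa(\kappa+1)\Psi_t^\delta(r)s^2-2\kappa s\,e\cdot\rho
+\partial_{rr}^2W^\delta\rho\cdot\rho
\geq\big|\kappa K^{1/2}se-K^{-1/2}\rho\big|^2\geq0.
\]
This proves the claim. The set above contains both $(\Lambda_{t-},r_{t-})$ and
$(\Lambda_t,r_t)$.

Apply It\^o's formula to $\Pi_t=e^{2L_2t}\Lambda_t^{-\kappa_t}\psi_t^\delta$ on $[0,\tau]$.
The processes $X$ and $Y$ are continuous, and their martingale parts are $dB$-integrals.
Since $[\Lambda,B]=0$ and $[N,B]=0$, there are no cross variations between $(\Lambda,N)$
and $(X,Y,\int\tilde q\,dB)$. Apart from local martingales, the following terms remain.
\begin{itemize}
\item The term $-\Pi_t\log\Lambda_t\,d\kappa_t$. It is nonnegative, because $\kappa_t$ is
continuous and nonincreasing.
\item The integral of $-\kappa_t\Pi_{t-}/\Lambda_{t-}$ against the nonincreasing part of the
supermartingale $\Lambda$. It is nonnegative.
\item The second-order terms in the continuous martingale parts of $(\Lambda,N)$, and the
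jump corrections. They are nonnegative by the claim.
\item The term $e^{2L_2t}\Lambda_t^{-\kappa_t}(a_t^\delta+2L_2\psi_t^\delta)dt$, which is
estimated by (\ref{drift2}).
\end{itemize}
As $\Pi$ is bounded on $[0,\tau]$, localization gives, for each $s\in[0,T]$,
\[
E_P[\Pi_{s\wedge\tau}]\leq E_P[\Pi_\tau]
+e^{2L_2T}E_P\Big[\int_0^T\Lambda_t^{-\kappa_t}\Delta_tdt\Big]+o(1).
\]
Let $\delta\to0$, then $\eta\to0$, and then $j\to\infty$. Since $\psi_T=0$, dominated
convergence yields
\begin{equation}\label{key-s}
E_P[\Lambda_s^{-\kappa_s}\psi_s]\leq e^{2L_2T}
E_P\Big[\int_0^T\Lambda_t^{-\kappa_t}\Delta_tdt\Big].
\end{equation}
Finally, $\psi_0\geq J(u)-V(0,x_0)\geq0$, and
$E_P[\Lambda_0^{-\kappa_0}]\geq E_P[\Lambda_0^{-1}]\geq\frac12$ by Jensen's inequality.
Taking $s=0$ gives (\ref{key}).
\end{proof}

The next proposition reduces the error of a control by a fixed factor, through a change
which is small under every probability in $\cP$.

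\begin{proposition}\label{pr-step}
Assume (A1)-(A3) and (S). There is a $c\in(0,\frac12]$ with the following property. If
$\eps\in(0,1]$, $u\in\cU$ and $J(u)\leq V(0,x_0)+\eps$, then there is a $\bar u\in\cU$
such that
\[
J(\bar u)\leq V(0,x_0)+(1-c)\eps,\qquad
\hE\Big[\int_0^T\eps^{-\kappa(1+\bar X_t^u)}|\bar u_t-u_t|^2dt\Big]\leq c^{-2}.
\]
\end{proposition}

\begin{proof}
Put $w_t=\eps^{-\kappa(1+\bar X_t^u)}$. This process is a continuous function of
$\bar X_t^u$, it is nonincreasing in $t$, and $1\leq w_t\leq\eps^{-1/2}$. So
$\|\eta\|_w^2=\hE[\int_0^Tw_t|\eta_t|^2dt]$ defines an equivalent norm on $M_G^2$, for
which $\cU$ is complete. The constant $c$ will be fixed at the end. Ekeland's principle
gives a $\bar u\in\cU$ with
\begin{equation}\label{ek}
J(\bar u)+c\eps\|\bar u-u\|_w\leq J(u),\qquad
J(u')+c\eps\|u'-\bar u\|_w\geq J(\bar u)\quad\text{for all }u'\in\cU.
\end{equation}
The first inequality implies $\|\bar u-u\|_w\leq1/c$. Suppose, for a contradiction, that
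$J(\bar u)>V(0,x_0)+(1-c)\eps$. Then
\begin{equation}\label{contra}
J(\bar u)-V(0,x_0)\geq\eps/2,\qquad\|\bar u-u\|_w\leq1.
\end{equation}

Step 1: Reduction to two probabilities.

By the second inequality in (\ref{ek}), Proposition \ref{pr-der} and the bound
$a\leq1+a^2$, every $u'\in\cU$ satisfies
\[
\max_{(P,Q)\in\cP^*(\bar u)\times\cP}\Big(E_P[\zeta^{\bar u,u'}]
+c\eps E_Q\Big[\int_0^Tw_t|u_t'-\bar u_t|^2dt\Big]\Big)\geq-c\eps .
\]
The expression in parentheses is convex and continuous in $u'$, and affine and continuous
in $(P,Q)$. By the minimax theorem and (\ref{duality}), there are $P\in\cP^*(\bar u)$ and
$Q\in\cP$ such that
\begin{equation}\label{two}
E_P\Big[\int_0^T\mathcal{E}_tH_v(t)\cdot(\bar u_t-u_t')dt\Big]
\leq c\eps\Big(1+E_Q\Big[\int_0^Tw_t|u_t'-\bar u_t|^2dt\Big]\Big)
\end{equation}
for all $u'\in\cU$. Here and below, $\mathcal{E}$, $H_v$, $\Delta$ and $\tilde u$ belong to
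the pair $(\bar u,P)$. Let $\bar P=(P+Q)/2$. By density in $L^2(\bar P\times dt)$,
(\ref{two}) holds for every progressively measurable $U$-valued $u'$.

Step 2: Choice of $u'$.

Let $D$ be the c\`adl\`ag density process of $P$ with respect to $\bar P$. Then
$0\leq D\leq2$, and we put $\Lambda=2/D\in[1,\infty]$. Under $P$, the paths of $D$ are
bounded away from zero, and $\Lambda$ is a supermartingale with $E_P[\Lambda_0]\leq2$. Both
$B$ and $DB$ are $\bar P$-martingales. So $[D,B]$ is a continuous local martingale of finite
variation, and therefore vanishes. It\^o's formula then gives $[\Lambda,B]=0$ under $P$.
Moreover, for each $\mathcal{F}_{t+}$-measurable $\xi\geq0$,
\begin{equation}\label{change}
E_Q[\xi I_{\{\Lambda_t<\infty\}}]\leq2E_{\bar P}[\xi I_{\{D_t>0\}}]=E_P[\Lambda_t\xi].
\end{equation}

Put $\kappa_t=\kappa(\bar X_t^{\bar u})$. By Proposition \ref{pr-key} and (\ref{contra}),
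\[
\mathcal{I}:=E_P\Big[\int_0^T\Lambda_t^{-\kappa_t}\Delta_tdt\Big]\geq\frac{\eps}{2C_0}.
\]
Choose an everywhere defined, progressively measurable, $U$-valued version of $\tilde u$,
and set
\[
\theta_t=\frac{\eps}{2C_0\mathcal{I}}\Lambda_t^{-\kappa_t}\in[0,1],\qquad
u_t'=\bar u_t+\theta_t(\tilde u_t-\bar u_t),
\]
with $\theta_t=0$ if $\Lambda_t=\infty$. Then
$E_P[\int_0^T\theta_t\Delta_tdt]=\eps/(2C_0)$. By (\ref{defect2}), the left side of
(\ref{two}) is at least $e^{-L_2T}\eps/(2C_0)$.

Step 3: Estimate under $Q$.

Let $\tau=\inf\{t:|X_t^{\bar u}-X_t^u|\geq1\}$. We split
$E_Q[\int_0^Tw_t\theta_t^2|\tilde u_t-\bar u_t|^2dt]$ into three parts.

On $\{\Lambda_t\leq\eps^{-1/2}\}$ we have $w_t\Lambda_t\leq\eps^{-1}$. By (\ref{change}) and
(\ref{defect2}), this part is at most
\[
\frac{2}{\mu\eps}E_P\Big[\int_0^T\theta_t\Delta_tdt\Big]=\frac1{\mu C_0}.
\]

On $\{\Lambda_t>\eps^{-1/2},\ t<\tau\}$ we have $\bar X_t^{\bar u}\leq1+\bar X_t^u$. Hence
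$\theta_t^2\leq\eps^{\kappa_t}\leq1/w_t$, and this part is at most
$T(\operatorname{diam}U)^2$.

On $\{t\geq\tau\}$ we use that $w$ is nonincreasing. It\^o's formula for
$e^{-Ct}w_t|X_t^{\bar u}-X_t^u|^2$, with $C$ large, gives
\[
E_Q[w_\tau I_{\{\tau\leq T\}}]
\leq E_Q\big[w_{\tau\wedge T}|X_{\tau\wedge T}^{\bar u}-X_{\tau\wedge T}^u|^2\big]
\leq C\|\bar u-u\|_w^2\leq C
\]
by (\ref{contra}). So this part is at most $CT(\operatorname{diam}U)^2$.

Thus (\ref{two}) implies $e^{-L_2T}/(2C_0)\leq cC_2$, where $C_2$ does not depend on $c$,
$\eps$ or $u$. This is false if $c$ is small enough.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{th-ex}
Assume (A1)-(A3), and assume (A4) or, more generally, (S).
\begin{description}
\item[(i)] There is a $u^*\in\cU$ with $J(u^*)=\inf_{u\in\cU}J(u)$.
\item[(ii)] There is a function $\varpi$ with $\varpi(0+)=0$ such that, if $\eps\in(0,1]$ and
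$J(u)\leq V(0,x_0)+\eps$, then $\|u-u^*\|\leq\varpi(\eps)$ for some optimal $u^*\in\cU$.
\item[(iii)] If the constant in (S) does not depend on $R$, one can take
$\varpi(\eps)=C\eps^\beta$ for some $\beta>0$.
\end{description}
\end{theorem}

\begin{proof}
By Theorem \ref{th-reg}, (A4) implies (S). Let $u^0=u$ be as in (ii), and put
$\eps_j=(1-c)^j\eps$. Proposition \ref{pr-step} gives controls $u^j$, with states $X^j$,
such that
\[
J(u^j)\leq V(0,x_0)+\eps_j,\qquad
\hE\Big[\int_0^T\eps_j^{-\kappa(1+\bar X_t^j)}|u_t^{j+1}-u_t^j|^2dt\Big]\leq c^{-2}.
\]
Fix $i<l$, $R\geq1$ and $Q\in\cP$. Let
$\tau=T\wedge\inf\{t:\max_{i\leq j\leq l}|X_t^j|\geq R\}$. Since $\kappa$ is nonincreasing,
\[
\sum_{j=i}^{l-1}\Big(E_Q\Big[\int_0^\tau|u_t^{j+1}-u_t^j|^2dt\Big]\Big)^{1/2}
\leq\frac1c\sum_{j\geq i}\eps_j^{\kappa(1+R)/2}=C_R\eps_i^{\kappa(1+R)/2}=:\delta .
\]
We have $\max_j|X_\tau^j|\leq|X_\tau^i|+\sum_j|X_\tau^{j+1}-X_\tau^j|$. By (\ref{est-X}), the
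norm of this variable in $L^2(Q)$ is at most $C(1+\delta)$. Hence
$Q(\tau<T)\leq C(1+\delta)^2/R^2$. As $U$ is bounded and $Q$ is arbitrary,
\[
\|u^l-u^i\|\leq\delta+C(1+\delta)/R .
\]
Therefore, with new constants,
\[
\|u^l-u^i\|\leq\varpi(\eps_i),\quad\text{where }
\varpi(\eps):=\inf_{R\geq1}\big(C_R\eps^{\kappa(1+R)/2}+C/R\big).
\]
Clearly $\varpi(0+)=0$. So $(u^j)$ converges in $M_G^2$ to some $u^*\in\cU$, and
$\|u-u^*\|\leq\varpi(\eps)$. By continuity, $J(u^*)=V(0,x_0)$. This proves (i) and (ii). If
$\kappa$ is constant, then $C_R$ does not depend on $R$, and (iii) follows with
$\beta=\kappa/2$.
\end{proof}

\begin{remark}
The control $u^*$ is not constructed from a closed-loop equation. We do not claim that it is
unique, or that $Y_t^{u^*}=V(t,X_t^{u^*})$ under every $P\in\cP$. The proof uses the
boundedness of $U$, and we do not treat unbounded control domains or random coefficients.
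\end{remark}

For nondegenerate linear-convex systems, the relations of \cite[Theorem 3.1]{LH2} can now be
obtained without hypotheses on $V$ or on the differentiability of $\tilde G$. They hold under
each probability in $\cP^*(u)$ for which the MP holds. Recall $\bar F$ and the feedback
$\hat v$ from Step 2 of the proof of Proposition \ref{pr-key}.

\begin{corollary}\label{cor}
Assume (A1)-(A4). There are $u\in\cU$ and $P\in\cP^*(u)$ satisfying (\ref{mp}). For every such
pair, $u$ is optimal and, $P$-a.s.,
\[
Y_t^u=V(t,X_t^u),\qquad p_t=\partial_xV(t,X_t^u),\qquad N_t=0\qquad\text{for all }t\in[0,T].
\]
Moreover, for a.e.\ $t$, $P$-a.s., we have $u_t=\hat v(t,X_t^u)$,
$q_t=\partial_{xx}^2V(t,X_t^u)\sigma(t,X_t^u,u_t)$ and
\[
\max_{\gamma\in\Gamma}\bar F(t,X_t^u,u_t,\gamma)=\bar F(t,X_t^u,u_t,\gamma_t)
=\min_{v\in U}\bar F(t,X_t^u,v,\gamma_t)=-\partial_tV(t,X_t^u).
\]
\end{corollary}

\begin{proof}
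A pair exists by Theorem \ref{th-ex} and the MP. For any such pair, $\Delta=0$. Taking
$\Lambda=1$ in (\ref{key-s}), we get $\psi=0$. By (\ref{psi-low}), $Y_t^u=V(t,X_t^u)$ and
$z_t=X_t^u$. Thus $u$ is optimal and $p_t=\partial_xV(t,X_t^u)$. In particular $N$ is
continuous.

By the proof of Theorem \ref{th-reg}, $W$ is $C^{1,2}$ for $t<T$. So It\^o's formula applies to
$\psi$ itself, and its finite variation part
\[
\big(\mathcal{L}W+\Theta_t(z_t)\big)dt+\frac12\tr\big(\partial_{rr}^2W\,d\langle N\rangle_t\big)
\]
vanishes. By (\ref{identity}), (\ref{drift}) and (\ref{mp}), the coefficient of $dt$ is at
least the sum of $\frac\mu2|\hat v-u_t|^2$ and the last two terms in (\ref{identity}). All these
terms are nonnegative, and $\partial_{rr}^2W$ is positive definite. Hence $N=0$, $u_t=\hat v$,
$\gamma_t$ maximizes $\bar F(t,X_t^u,u_t,\cdot)$, and $\tilde q_t=A^{-1}\sigma(t)$. By
(\ref{legendre}), the last equality is the formula for $q_t$.

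Finally, $\bar F(t,X_t^u,\cdot,\gamma_t)$ is convex, and its gradient at $u_t$ is now $H_v(t)$.
By (\ref{mp}), $u_t$ minimizes it. The common value is given by (\ref{hjb}).
\end{proof}

The last example shows that (A1)-(A3) alone do not give existence. It satisfies the standing
assumptions of \cite{LH2}.

\begin{example}\label{exa}\upshape
Let $n=d=m=1$, $T=2$, $\Gamma=[1,4]$, $\tilde G=G$ and $U=[0,2]$. Put $a(t)=(1-t)^+$ and
$\beta(t)=2\pi\sin(2\pi t)I_{[1,2]}(t)$. Consider
\[
dX_t^u=a(t)u_t\,d\langle B\rangle_t,\quad X_0^u=-\frac23,\qquad
J(u)=\hE\Big[\int_0^2\big(u_t^2+a(t)^2+\beta(t)X_t^u\big)d\langle B\rangle_t\Big].
\]
Assumptions (A1)-(A3) hold with $\mu=1$. We show that no $u\in\cU$ is optimal.

Under any $P\in\cP$, the progressively measurable control $2a(t)/\gamma_t$ gives $X_t=0$ for
$t\geq1$. Its cost is $E_P[\int_0^1a(t)^2(4/\gamma_t+\gamma_t)dt]\leq5/3$. By density and the
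minimax theorem, $\inf_{\cU}J\leq5/3$.

Suppose that $u\in\cU$ and $J(u)\leq5/3$. For a deterministic step function
$\gamma:[0,2]\to\{1,4\}$, let $P_\gamma\in\cP$ be the law under which
$d\langle B\rangle_t=\gamma_tdt$. Put $e_t=u_t-2a(t)/\gamma_t$. Then
\[
X_1^u=\int_0^1a(t)e_t\gamma_tdt,\qquad
\int_0^1(u_t^2+a(t)^2)\gamma_tdt=\frac53+\int_0^1\big(4a(t)e_t+\gamma_te_t^2\big)dt.
\]
The state is constant on $[1,2]$, and we may choose $\gamma$ there so that
$\int_1^2\beta(t)\gamma_tdt$ equals $6$ or $-6$. Therefore
\[
E_{P_\gamma}\Big[\int_0^1\big(4a(t)e_t+\gamma_te_t^2\big)dt\Big]
+6\,\Big|E_{P_\gamma}\Big[\int_0^1a(t)e_t\gamma_tdt\Big]\Big|\leq0 .
\]
If $e=0$ on $[0,s]$ and $\gamma$ is constant on $(s,1)$, this inequality forces $e=0$ on
$[0,1]$. The control is adapted, so removing the last jump of $\gamma$ in $(0,1)$ does not
affect $e$ before that jump. By induction on the number of jumps,
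\[
u_t=2a(t)/\gamma_t\quad\text{a.e.\ on }[0,1],\ P_\gamma\text{-a.s.},
\]
for every such $\gamma$.

Now put $\rho_j(t)=(-1)^{\lfloor jt\rfloor}$ and $\gamma^j=(5-3\rho_j)/2$. Then
$2/\gamma^j=(5+3\rho_j)/4$, and hence
$E_{P_{\gamma^j}}[\int_0^1\rho_j(t)u_tdt]\to3/8$. On the other hand,
$\hE[|\int_0^1\rho_j(t)\eta_tdt|]\to0$ for each simple process $\eta$, and so for each
$\eta\in M_G^2(0,T)$. This is a contradiction.

Here $V(1,x)=6|x|$, so the super-jet at $x=0$ is empty and (S) fails. If a term $\delta\,dB_t$
with any $\delta\neq0$ is added to the state equation, then an optimal control exists by
Theorem \ref{th-ex}.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{pr-mart}]
Put $\bar\alpha(P)=E_P[\int_0^T\ell(\gamma_t)dt]$. For a simple $\mathbb{S}_d$-valued process
$\eta$, the variable $\int_0^T(\frac12\tr(\gamma_t\eta_t)-\tilde G(\eta_t))dt$ has zero
$\tilde G$-expectation (see \cite[Section 5]{HJL}). So its $P$-expectation is at most
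$\alpha(P)$. By density, this remains true for bounded progressively measurable $\eta$. Let
$\eta_t$ maximize the integrand among the first $j$ terms of a dense sequence in
$\mathbb{S}_d$ starting with $0$. As $j\to\infty$, monotone convergence gives
$\bar\alpha(P)\leq\alpha(P)$.

Now assume $\bar\alpha(P)<\infty$, and let $\xi\in Lip(\Omega_T)$. Between two consecutive
times on which $\xi$ depends, $\tE_t[\xi]=\phi(t,B_t)$, where $\phi$ depends on the earlier
values of $B$ and solves $\partial_t\phi+\tilde G(\partial_{xx}^2\phi)=0$. The function $\phi$
is Lipschitz in $x$, and it is $C^{1,2}$ in the interior by the Evans--Krylov theorem. It\^o's
formula gives
\[
S_t=\tE[\xi]+\int_0^tZ_sdB_s-K_t,\qquad
dK_t=\Big(\tilde G(\partial_{xx}^2\phi)-\frac12\tr(\gamma_t\partial_{xx}^2\phi)
+\ell(\gamma_t)\Big)dt\geq0,
\]
where $Z$ is bounded and $K$ is continuous with $K_0=0$. Taking expectations at $T$, we get
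$E_P[\xi]-\tE[\xi]\leq\bar\alpha(P)$. Hence $\alpha=\bar\alpha$.

For $\xi\in L_G^1(\Omega_T)$, choose $\xi_j\in Lip(\Omega_T)$ converging to $\xi$, with
corresponding processes $S^j$, $Z^j$, $K^j$. We have
$|S_t^i-S_t^j|\leq\hE_t[|\xi_i-\xi_j|]$. The right side is a continuous nonnegative
$P$-supermartingale, by the previous paragraph with $\tilde G=G$. So $S^j$ converges uniformly
in probability, and in $L^1(P)$ at each time. The limit is a continuous modification of $S$ and
a supermartingale.

If $\tE[\xi]=E_P[\xi]-\alpha(P)$, then $S$ has constant expectation and is a martingale.
Moreover, $E_P[K_T^j]=\tE[\xi_j]-E_P[\xi_j]+\alpha(P)\to0$. Thus the continuous martingales
$\int Z^jdB$ converge to $S-S_0$ uniformly in probability. It follows that $Z^j$ converges in
$L^2(0,T)$ in probability to some $Z$, and that $S=S_0+\int ZdB$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr-der}]
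Let $u^s=u+s(u'-u)$, so that $X^{u^s}=X^u+s\hat X$. Put $\hat Y=Y^{u^s}-Y^u$ and choose
$P_s\in\cP^*(u^s)$. Set
\[
a_t^s=\int_0^1f_y^{\gamma_t}(t,X_t^{u^s},Y_t^u+\theta\hat Y_t,u_t^s)d\theta,\qquad
c_t^s=f^{\gamma_t}(t,X_t^{u^s},Y_t^u,u_t^s)-f(t),
\]
and $\mathcal{E}_t^s=\exp(\int_0^ta_r^sdr)$. By (\ref{superm}),
$\hat Y_t+\int_0^t(a_r^s\hat Y_r+c_r^s)dr$ is a $P_s$-submartingale. Integration by parts gives
\[
J(u^s)-J(u)\leq E_{P_s}\Big[\mathcal{E}_T^s\big(\Phi(X_T^{u^s})-\Phi(X_T^u)\big)
+\int_0^T\mathcal{E}_t^sc_t^sdt\Big].
\]
By (\ref{est-Y}), $\sup_t\hE[|\hat Y_t|^2]\leq Cs^2$. Hence, by (A2),
$\sup_t\hE[|\mathcal{E}_t^s-\mathcal{E}_t|^2]\leq Cs^2$. Taylor's formula now yields
\[
J(u^s)-J(u)\leq sE_{P_s}[\zeta^{u,u'}]+Cs^2 .
\]
Since $\xi^{u^s}\to\xi^u$ in $L_G^1(\Omega_T)$ and $\alpha$ is lower semicontinuous, each weak
limit point of $P_s$ as $s\downarrow0$ belongs to $\cP^*(u)$. The result follows from the
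compactness of $\cP$ and the continuity of $P\mapsto E_P[\zeta^{u,u'}]$.
\end{proof}

\end{document}
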